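# Online Learning with Average Curvature: Sharp Regret Bounds and an Application to Survival Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Logarithmic regret usually requires curvature in every loss, which the likelihood of censored survival data lacks. We prove that curvature of the cumulative losses gives fast rates on every individual sequence. The relevant quantity is an observable average curvature $\bar\gamma$, defined by a Bernstein inequality for the empirical distribution of the losses. For $K$ experts and $n$ rounds, we give an algorithm with regret $O(\log^{3/2}(nK)/\bar\gamma)$, and a lower bound showing that the exponent $3/2$ is exact. For convex losses in dimension $d$, we obtain the Online Newton Step rate $O(d\log n/\bar\gamma)$, plus a polynomial in $d\log n$ that does not depend on $\bar\gamma$. The first algorithm is also within a factor $O(\log^{3/2}(nK))$ of a learner that knows the losses in advance, but not their order or which of them are censored. It is therefore nearly minimax for every class of losses at once, and the exponent $3/2$ is again optimal. For survival data, we deduce a polylogarithmic regret bound in terms of the observed dispersion, with no stochastic assumption.

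*Keywords: online learning, survival analysis, exp-concavity, Bernstein condition, instance optimality.*

## 1 Introduction

Survival analysis models the time at which an event, such as a failure or a cancellation, happens to each member of a population. Follow-up often ends before the event, and these censored individuals still carry information. Estimation therefore relies on a likelihood that accounts for both the events and the time spent at risk.

Online optimization deals with data that arrive in sequence. A learner commits to $\theta_t\in\Theta$, then sees a loss $\ell_t$, and is judged by
$$Regret_n=\sum_{t=1}^n\ell_t(\theta_t)-\min_{\theta\in\Theta}\sum_{t=1}^n\ell_t(\theta).$$
In dimension $d$, the Online Newton Step (ONS) [2] has regret $O(d\log n/\gamma)$, where $\gamma$ is set by the least exp-concave loss of the sequence.

Fernandez, Gaillard, de Vilmarest and Wintenberger [1] joined the two subjects by taking $\ell_t$ to be the negative log-likelihood of period $t$. They found that $\gamma$ can be nearly zero, and proposed two remedies. The first replaces the losses by their conditional expectations, and needs Poisson arrivals, a correct model and a design condition. The second, SurvONS, needs no model but pays for every poorly curved round. In their comparison of bounds, the stochastic approach is represented by the inverse of an *average* curvature. This raises a general question: can average curvature control the regret on an individual sequence, where there is no randomness to average over?

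We show that it can, and we determine the price. Write $\Lambda=\log(nK)$ for $K$ experts. For convex losses, $\Lambda$ is of order $d\log n$.

1. An algorithm that is not told the average curvature $\bar\gamma$ has regret $O(\Lambda^{3/2}/\bar\gamma)$ on every sequence (Theorem 1). For experts this is minimax optimal (Theorem 2).
2. For convex losses, the regret improves to $O(\Lambda/\bar\gamma+\Lambda^6)$ (Theorem 3). When the curvature is poor, this is the ONS rate with the worst curvature replaced by the average one.
3. Up to a factor $O(\Lambda^{3/2})$, the first algorithm is minimax for every class of losses and matches every regret bound that is stable under deleting and reordering rounds. For experts, no smaller power of $\Lambda$ is possible (Theorem 4).

Several lines of work are close to ours. Accumulated strong convexity is exploited in [3], and curvature of the domain in [4]. Both use a fixed norm. Universal algorithms [5, 6] adapt to a prescribed list of loss types, and Kamijima and Ito [7] determine the cost of rounds that lack curvature. The Bernstein condition [8] and stochastic exp-concavity give fast online rates when they hold for the law of each loss [9, 10]. Our condition concerns only the realized data. Earlier forms of instance optimality compare with the empirical Rademacher complexity [11], which does not reflect curvature, or with two given algorithms [12]. For proper scoring rules, one algorithm was recently shown to be nearly minimax for all rules [13].

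We use several known tools. Lemma 3 is a version of the second-order switching bound of Chen, Luo and Wei [14], with the prior of [15]. Our baseline uses weighted majority [16], and is related in spirit to the offline-to-online conversion of [17]. Bounding regret from below by a Jensen gap goes back to [18], and benchmarks defined by deleting data appear in private estimation [19]. The main new step is a chaining argument over the successive leaders. It shows that they either stay close to each other, or move in a way that the learner can turn into profit.

## 2 Background on survival losses

Individual $i$ has covariates $x_i(s)\in\mathbb R^d$, an at-risk indicator $Y_i(s)$, and a counting process $N_i(s)$ that jumps if and when its event is observed. Under the hazard $\exp(\theta^\top x_i(s))$, the loss of period $(t-1,t]$ used in [1] is
$$\ell_t(\theta)=\sum_i\int_{t-1}^t\Big\{Y_i(s)e^{\theta^\top x_i(s)}\,ds-\theta^\top x_i(s)\,dN_i(s)\Big\}.\tag{1}$$
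It is convex, but its exp-concavity constant can be arbitrarily small. For instance, if the only individual at risk has an event just after time $t-1$, then $\ell_t$ is almost linear. We treat arrivals, covariates, events and censoring as arbitrary.

## 3 Online optimization

### 3.1 Setting

The horizon $n\ge3$ is known. The letters $c$ and $C$ denote positive absolute constants, which we do not optimize. We set
$$L_t=\sum_{s\le t}\ell_s,\qquad L_t^*=\min_\Theta L_t,\qquad \Delta_t=L_t-L_t^*,\qquad V_t(\theta,\theta')=\sum_{s\le t}\big(\ell_s(\theta)-\ell_s(\theta')\big)^2.$$
A minimizer $u_t$ of $L_t$ is called a leader.

In the **finite setting**, $\Theta$ has at most $K$ elements, called experts, and the losses take values in $[0,1]$. The learner chooses a probability vector $p_t$ and pays $\langle p_t,\ell_t\rangle$. This covers the expected regret of randomized learners on fixed sequences. We put $\Lambda=\log(nK)$.

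In the **convex setting**, $\Theta\subset\mathbb R^d$ is a convex body of diameter $D$, and the losses are convex and $G$-Lipschitz. After rescaling and adding constants, $D=G=1$ and $\ell_t\in[0,1]$, so regret is measured in units of $GD$. We fix a $1/n$-net of $\Theta$ with at most $K=(3n)^d$ points, so that $\Lambda\le3d\log n$.

A finite-setting algorithm is run on this net, and the mean of $p_t$ is played. By convexity, this adds at most $1$ to the regret.

### 3.2 Exp-concavity and average curvature

The arithmetic mean of the exp-concavity constants cannot control the regret. If zero losses alternate with random linear losses, this mean stays large while the regret is of order $\sqrt n$. Each round has to be weighted by how much it distinguishes between parameters.

**Definition 1 (Average curvature).** For $\rho,\nu\ge1$, condition $\mathrm{AC}(\rho,\nu)$ holds at time $t$ if
$$V_t(\theta,\theta')\le\rho\big(\Delta_t(\theta)+\Delta_t(\theta')\big)+\nu\rho^2\qquad\text{for all }\theta,\theta'\in\Theta.$$
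Let $\rho_\nu$ be the smallest $\rho\ge1$ for which it holds at all $t\le n$. The average curvature is $\bar\gamma=1/\rho_1$.

These quantities are computed from the data, and $\rho_\Lambda\le1/\bar\gamma\le\sqrt n$ always holds. Passing to the net lowers each $\Delta_t$ by at most $1$, so it raises $\rho_\nu$ by at most $1$. The condition at time $n$ alone would not suffice. With two experts, a random walk followed by a steady drift in favour of its winner satisfies that condition with a constant $\rho$, yet forces regret of order $\sqrt n$.

**Lemma 1.** *In the convex setting, let $\ell_s$ be $\mu_s$-exp-concave with $\mu_s\in[0,1]$, where $\mu_s=0$ means convex. Then*
$$\sum_{s\le t}\mu_s\big(\ell_s(\theta)-\ell_s(\theta')\big)^2\le5\big(\Delta_t(\theta)+\Delta_t(\theta')\big).$$
*In particular, $1/\bar\gamma\le5/\mu+\sqrt{n_\mu}$ for every $\mu\in(0,1]$, where $n_\mu=\#\{s:\mu_s<\mu\}$.*

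The proof is in Appendix A. The lemma bounds $\bar\gamma$ from below through weighted averages of the $\mu_s$, but $\bar\gamma$ can be much larger. On $[0,1]$, the periodic linear losses $\theta,\theta,1-\theta,\dots$ have $\bar\gamma\ge1/3$.

## 4 An algorithm for average curvature

We work in the finite setting. Algorithm 1 starts after some round $\tau$ with a parameter $\rho\ge1$, and uses the radius
$$a=2^{16}\rho\sqrt\Lambda.$$
Leaders are always computed from all the losses since round $1$. A path is a sequence $z=(z_s)$ of experts, and a single expert is viewed as a constant path. We write $\ell(z)=(\ell_s(z_s))_s$, and $\|\cdot\|_I$ for the Euclidean norm over the rounds in $I$. The algorithm has two parts.

### 4.1 A baseline that follows the leaders

The first part cuts time into blocks. It outputs a number $b_t$ after seeing $\ell_t$.

> **Algorithm 1, baseline.** Start with weights $q\equiv1$ on $\Theta$. In round $t$ of a block that began after round $\sigma$:
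>
> 1. Let $b_t$ be a $q$-weighted median of the values $\ell_t(\theta)$.
> 2. Let $\mathcal N_t=\{\theta:\|\ell(\theta)-\ell(u_t)\|_{(\sigma,t]}\le a\}$.
> 3. If $q(\mathcal N_t)<\frac34q(\Theta)$, halve the weights outside $\mathcal N_t$ and close the block.

**Lemma 2.** *Suppose that $\mathrm{AC}(\rho,\Lambda)$ holds at all times in $(\tau,T]$. Let $I_1,\dots,I_k$ be the blocks, the last one truncated at $T$, and let $t_j$ be the last round of $I_j$. Then:*

*(i) $\|b-\ell(u_{t_j})\|_{I_j}\le3a$ for every $j$;*

*(ii) $k\le8\Lambda+6a^{-2}\sum_j\|\ell(\theta)-\ell(u_{t_j})\|_{I_j}^2$ for every $\theta$.*

### 4.2 Aggregation around the baseline

Let $\pi$ be the law of a path that starts uniformly and, at each step, is redrawn uniformly with probability $1/n$. The learning rate $\eta$ ranges over the powers of $2$ in $[1/n,1/2]$.

> **Algorithm 1, prediction.** Start with the probability weights $w_{\tau+1}(z,\eta)\propto\pi(z)\eta^2$. In round $t$, let $p_t$ be the law of $z_t$ under $w_t$. With $x_t(z)=\ell_t(z_t)-b_t$, set
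> $$w_{t+1}(z,\eta)=w_t(z,\eta)\exp\big(-\eta x_t(z)-\eta^2x_t(z)^2+\eta\lambda_t\big),$$
> where $\lambda_t\in\mathbb R$ makes the weights sum to one.

Only the marginal weights of $(z_t,\eta)$ need to be stored, as in [15]. The computation is therefore polynomial in $K$ and $n$.

**Lemma 3.** *For every $T$ and every path $z$ with at most $m$ constant pieces,*
$$\sum_{\tau<t\le T}\big(\langle p_t,\ell_t\rangle-\ell_t(z_t)\big)\le6\sqrt{m\Lambda}\,\|\ell(z)-b\|_{(\tau,T]}+16m\Lambda.$$

### 4.3 Regret bounds

The regret is the sum, over consecutive intervals, of the increments
$$R(\tau,T)=\sum_{\tau<t\le T}\langle p_t,\ell_t\rangle-(L_T^*-L_\tau^*).$$
The increment of a single round lies in $[-1,1]$. The next proposition bounds the increment. It also shows that an expert cannot come from far behind and take the lead unless the learner makes a large gain.

**Proposition 1.** *Suppose that $\mathrm{AC}(\rho,\Lambda)$ holds at all times in $(\tau,T]$. Then Algorithm 1 satisfies $R(\tau,T)\le137a\Lambda$. Moreover, if $R(\tau,T)\ge-a\Lambda$, then $\Delta_s(u_T)\le276a\Lambda$ for all $s\in[\tau,T]$.*

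**Algorithm 2** starts Algorithm 1 with $\rho=1$. After each round at which $\mathrm{AC}(\rho,\Lambda)$ fails, it doubles $\rho$ and restarts Algorithm 1.

**Theorem 1.** *In both settings, and on every sequence of losses, Algorithm 2 satisfies*
$$Regret_n\le C\rho_\Lambda\Lambda^{3/2}\le C\,\frac{\Lambda^{3/2}}{\bar\gamma}.$$

These results are proved in Appendix B. Independent losses under a Bernstein condition allow regret proportional to $\log K$ [9]. On individual sequences the extra square root is necessary.

**Theorem 2.** *Let $0<\gamma\le1/32$, $K\ge2^{36}$ and $n\ge\gamma^{-2}\log^3K$. For every learner with $K$ experts, there is a sequence with $\bar\gamma\ge\gamma$ and*
$$Regret_n\ge c\,\frac{\log^{3/2}K}{\gamma}.$$

If also $n\le K$, the minimax regret over sequences with $\bar\gamma\ge\gamma$ is therefore of exact order $\gamma^{-1}\log^{3/2}K$. The proof is in Appendix C.

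### 4.4 Convex losses

Convexity removes the extra factor from the term that depends on the curvature.

**Theorem 3.** *In the convex setting, there is an algorithm that is not given $\bar\gamma$ and satisfies, on every sequence,*
$$Regret_n\le C\,\frac{d\log n}{\bar\gamma}+C(d\log n)^6.$$

The algorithm and the proof are in Appendix D. By Proposition 1, as long as Algorithm 1 makes no large gain, the leaders stay in a region where the cumulative loss is nearly flat. Convex losses with a nearly flat sum are nearly affine, and affine losses can be handled by a Newton-type potential.

## 5 Optimality and consequences

### 5.1 Instance optimality

Fix $\ell_1,\dots,\ell_n$, and consider a learner who is given these functions in advance. An adversary censors any subset of them and presents the rest in any order. After each round, the learner is told which index was used. Let $\mathrm{Opt}\ge0$ be the minimax regret of this game.

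**Theorem 4.** *(i) In both settings, and on every sequence, Algorithm 2 satisfies*
$$Regret_n\le C\Lambda^{3/2}(1+\mathrm{Opt}).$$

*(ii) There are finite settings with arbitrarily large $\Lambda$ in which every learner has, on some sequence,*
$$Regret_n\ge c\,\frac{\Lambda^{3/2}}{(\log\Lambda)^{7/2}}(1+\mathrm{Opt}).$$

The proof is in Appendix E. Part (i) has two direct consequences.

- If the losses belong to a class $\mathcal F$, then $\mathrm{Opt}$ is at most the minimax regret over sequences of length at most $n$ from $\mathcal F$. Algorithm 2 is thus nearly minimax for every $\mathcal F$, without knowing it. The class needs no symmetry or geometric description.
- If some algorithm guarantees a data-dependent bound that does not increase when rounds are deleted or reordered, then $\mathrm{Opt}$ is at most that bound. Small-loss bounds and bounds in terms of $n_\mu$ are examples.

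### 5.2 Survival data

For the losses (1), in their original units, $u_t$ is the maximum likelihood estimator over $\Theta$. Define
$$H_t=\sum_{s\le t}\nabla^2\ell_s(u_t),\qquad \Sigma_t=\sum_{s\le t}\nabla\ell_s(u_t)\nabla\ell_s(u_t)^\top.$$
These are the two matrices of the sandwich variance estimator. Their ratio measures the dispersion of the data. In a correct model, their counterparts at the true parameter have equal expectations.

**Corollary 1.** *Suppose that $\|x_i(s)\|\le x_\infty$, and that $\phi\ge0$ satisfies $\Sigma_t\preccurlyeq\phi H_t+G^2\Lambda I_d$ for all $t\le n$. Then Algorithm 2 satisfies*
$$Regret_n\le C\big(GD+(1+Dx_\infty)\phi\big)(d\log n)^{3/2}.$$
*The algorithm of Theorem 3 satisfies*
$$Regret_n\le C(1+Dx_\infty)\phi\,d\log n+CGD(d\log n)^6.$$

The proof is in Appendix A. These bounds concern the realized regret. They involve no exp-concavity constant, no arrival model and no lower bound on the eigenvalues of the design.

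### 5.3 Comparison of regret bounds

**Table 1.** Orders of the bounds for convex losses with $GD=1$, where $\Lambda\asymp d\log n$.

| Method | Curvature used | Bound |
|---|---|---|
| ONS [2] | worst round | $\Lambda/\min_t\mu_t$ |
| SurvONS, MetaGrad [1, 5, 7] | all but $n_\mu$ rounds | $\min_\mu\{\Lambda/\mu+\mu n_\mu\}$ |
| Stochastic ONS [1, 10] | conditional laws, constant $\gamma$ | $\Lambda/\gamma$ (stochastic regret) |
| Theorem 1 | realized average | $\Lambda^{3/2}/\bar\gamma$ |
| Theorem 3 | realized average | $\Lambda/\bar\gamma+\Lambda^6$ |

When every loss is well curved, ONS remains better than Theorem 1 by a factor $\sqrt\Lambda$. When a fixed fraction of the losses are linear, the first two bounds are at least of order $\sqrt n$, while the last two stay polylogarithmic as long as $\bar\gamma$ is bounded below.

## 6 Conclusions

Average curvature controls the regret without any stochastic model. For finite classes, the price of using it is exactly the exponent $3/2$, which is also the price of adapting to an arbitrary unknown class of losses. For poorly curved convex losses, the ONS rate is recovered.

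Two questions remain open in the convex setting. Our lower bounds concern finite classes, and we do not know whether the additive term of Theorem 3 is needed. Also, the net has $n^{O(d)}$ points, so the algorithms are not efficient in high dimension.

## Appendix A. Average curvature

### A.1 Proof of Lemma 1

Let $f_s=\ell_s(\theta)-\ell_s(\theta')$. For $\mu_s>0$, concavity of $e^{-\mu_s\ell_s}$ gives
$$\frac{\ell_s(\theta)+\ell_s(\theta')}2-\ell_s\Big(\frac{\theta+\theta'}2\Big)\ge\frac1{\mu_s}\log\cosh\frac{\mu_sf_s}2\ge\frac{\mu_sf_s^2}{10},$$
since $\log\cosh y\ge0.4y^2$ for $|y|\le1/2$. For $\mu_s=0$, the left side is nonnegative by convexity. Summing over $s\le t$ and using $L_t\ge L_t^*$ at the midpoint proves the first claim. It implies $V_t(\theta,\theta')\le(5/\mu)(\Delta_t(\theta)+\Delta_t(\theta'))+n_\mu$, which gives the second. ∎

### A.2 Proof of Corollary 1

We use the original units. Let $h=\theta-u_t$ and
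$$B_s=\ell_s(\theta)-\ell_s(u_t)-\nabla\ell_s(u_t)^\top h\in[0,2GD].$$
First-order optimality of $u_t$ gives $\sum_{s\le t}B_s\le\Delta_t(\theta)$. Applying $e^z-1-z\ge z^2/(2+|z|)$ with $z=h^\top x_i(s)$ inside (1) gives $h^\top H_th\le(2+Dx_\infty)\sum_{s\le t}B_s$. Hence
$$V_t(\theta,u_t)\le2h^\top\Sigma_th+2\sum_{s\le t}B_s^2\le\big(2\phi(2+Dx_\infty)+4GD\big)\Delta_t(\theta)+2G^2D^2\Lambda.$$
Now use $V_t(\theta,\theta')\le2V_t(\theta,u_t)+2V_t(\theta',u_t)$ and divide the losses by $GD$. With $\rho=8+4\phi(2+Dx_\infty)/(GD)$, we get $\rho_\Lambda\le\rho$ and $\rho_1\le\rho+3\sqrt\Lambda$. Theorems 1 and 3 conclude. ∎

## Appendix B. The upper bound

### B.1 Proof of Lemma 2

(i) Write $I_j=(\sigma,t]$. If $t=\sigma+1$, the norm is at most $1$. Otherwise the block was not closed at $t-1$, so $\bar q(\mathcal N_{t-1})\ge3/4$, where $\bar q$ denotes the normalized weights of the block.

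Fix $s\in(\sigma,t-1]$. Since $b_s$ is a median, the experts with
$$|\ell_s(\theta)-\ell_s(u_{t-1})|\ge|b_s-\ell_s(u_{t-1})|$$
have weight at least $1/2$. Those that also lie in $\mathcal N_{t-1}$ have weight at least $1/4$. Thus
$$(b_s-\ell_s(u_{t-1}))^2\le4\sum_{\theta\in\mathcal N_{t-1}}\bar q(\theta)\big(\ell_s(\theta)-\ell_s(u_{t-1})\big)^2.$$
Summing over $s$ gives $\|b-\ell(u_{t-1})\|_{(\sigma,t-1]}\le2a$. Since $\Delta_t(u_{t-1})\le1$, we also have $V_t(u_{t-1},u_t)\le\rho+\rho^2\Lambda$. Therefore
$$\|b-\ell(u_t)\|_{I_j}\le2a+1+\sqrt{\rho+\rho^2\Lambda}\le3a.$$

(ii) Each closing multiplies the total weight by at most $7/8$. Suppose that the weight of $\theta$ is halved $J$ times in the first $k-1$ closings. Then $2^{-J}\le K(7/8)^{k-1}$, so $k\le8\Lambda+6J$. Each of these $J$ blocks contributes more than $a^2$ to the sum in (ii). ∎

### B.2 Proof of Lemma 3

Let $U_t=\sum_{z,\eta}w_t(z,\eta)/\eta$, so that $U_{\tau+1}=\sum\eta/\sum\eta^2\le4$. Since $e^{-y-y^2}\le1-y$ for $y\le1/2$,
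$$w_{t+1}(1-\eta\lambda_t)\le w_{t+1}e^{-\eta\lambda_t}\le w_t(1-\eta x_t).$$
Dividing by $\eta$ and summing over $(z,\eta)$ gives
$$\langle p_t,\ell_t\rangle-b_t\le\lambda_t+U_t-U_{t+1}.$$
A path with at most $m$ pieces, kept constant after $T$, has $\pi(z)\ge(nK)^{-m}$. Hence $w_{\tau+1}(z,\eta)\ge e^{-3m\Lambda}$. Put $Q=\|\ell(z)-b\|^2_{(\tau,T]}$. From $w_{T+1}(z,\eta)\le1$ we get $\sum_t\lambda_t\le\sum_tx_t(z)+\eta Q+3m\Lambda/\eta$. The left side of the lemma is thus at most
$$4+\eta Q+3m\Lambda/\eta.$$

Let $\eta^*=\sqrt{3m\Lambda/Q}$, which is at least $2/n$. If $\eta^*<1/2$, a rate in $(\eta^*/2,\eta^*]$ gives at most $4+6\sqrt{m\Lambda Q}$. Otherwise $Q\le12m\Lambda$, and $\eta=1/2$ gives at most $4+12m\Lambda$. ∎

### B.3 Proof of Proposition 1

Write $R=R(\tau,T)$. We may assume $R\ge-a\Lambda$, since there is nothing to prove otherwise. Norms are taken over $(\tau,T]$. Let $k$ be the number of blocks and $E=a\sqrt{\max(k,\Lambda)}$.

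*A chain of paths.* For $0\le l\le h=\lceil\log_2k\rceil$, group the blocks from the left into cells of $2^l$ blocks, the last cell possibly shorter. There are $m_l\le2k2^{-l}$ cells. Let $z^l$ be the path that equals $u_t$ on each cell $(s,t]$, and put
$$W_l=\|\ell(z^l)-b\|,\qquad \Gamma_l=\sum_{\text{cells }(s,t]}\Delta_s(u_t),\qquad \varepsilon_l=\rho\sqrt{m_l\Lambda}\le\sqrt2\,2^{-16-l/2}E.$$
Then $z^h\equiv u_T$, and $W_0\le3E$ by Lemma 2(i).

On a cell $(s,t]$, the loss of $z^l$ is $L_t^*-L_s^*-\Delta_s(u_t)$. Its total loss is therefore $L_T^*-L_\tau^*-\Gamma_l$, and Lemma 3 gives
$$R+\Gamma_l\le6\sqrt{m_l\Lambda}\,W_l+16m_l\Lambda.$$
Since $-\rho R\le\rho a\Lambda\le\varepsilon_lE$ and $\rho\ge1$, it follows that
$$\rho\Gamma_l\le\varepsilon_l(E+6W_l+16\varepsilon_l).\tag{2}$$

*Consecutive paths are close.* The paths $z^l$ and $z^{l+1}$ differ only on those level-$l$ cells $(s',s]$ that are merged with the next cell $(s,t]$. There they equal $u_s$ and $u_t$. Such a cell contributes at most $V_s(u_s,u_t)\le\rho\Delta_s(u_t)+\rho^2\Lambda$ to the squared distance. With (2), this yields
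$$\|\ell(z^{l+1})-\ell(z^l)\|^2\le\rho\Gamma_l+\varepsilon_l^2\le\varepsilon_l(E+6W_l+17\varepsilon_l).$$
If $W_l\le4E$, the right side is at most $26\varepsilon_lE\le37\cdot2^{-16-l/2}E^2$. Moreover,
$$\sum_{l\ge0}\sqrt{37}\,2^{-8-l/4}<\frac14.$$
By induction on $l$, we conclude that $W_l\le4E$ for all $l\le h$, and that $\|\ell(u_T)-\ell(z^0)\|\le E/4$.

*There are few blocks.* Lemma 2(ii) with $\theta=u_T$ now gives $k\le8\Lambda+\frac38\max(k,\Lambda)$. Hence $k\le13\Lambda$ and
$$\|\ell(u_T)-b\|\le4E\le15a\sqrt\Lambda.$$

*Conclusion.* Fix $s\in[\tau,T]$ and let $\delta=\Delta_s(u_T)$. Consider the path equal to $u_s$ on $(\tau,s]$ and to $u_T$ afterwards. Its loss is at most $L_T^*-L_\tau^*-\delta$. Its distance to $b$ is at most
$$15a\sqrt\Lambda+\sqrt{\rho\delta+\rho^2\Lambda}\le16a\sqrt\Lambda+\sqrt{\rho\delta}.$$
By Lemma 3 with $m=2$,
$$R+\delta\le136a\Lambda+6\sqrt{2\rho\Lambda\delta}+32\Lambda\le137a\Lambda+\delta/2.$$
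Both claims follow. ∎

### B.4 Proof of Theorem 1

During a run with parameter $\rho$, the condition holds at every round except possibly the last. By Proposition 1, the run contributes at most $137\cdot2^{16}\rho\Lambda^{3/2}+1$ to the regret. The parameter is doubled only when $\rho<\rho_\Lambda$, so the values used sum to at most $4\rho_\Lambda$. The convex case follows by passing to the net. ∎

## Appendix C. Proof of Theorem 2

We build a random sequence made of $m\asymp\log K$ phases. In each phase, a fresh family of experts first takes a large lead by luck. This lead allows a long random walk among the other experts without violating the curvature condition. The family is then removed gradually.

### C.1 Construction

Let $r=\lfloor1/(32\gamma)\rfloor$, and let $m\ge4$ be the largest perfect square with $2^{9m}\le K$. The experts are the tuples
$$(\epsilon,j,x,z)\in\{\pm1\}^m\times\{1,\dots,m\}\times\{-1,-1+\tfrac1m,\dots,1\}\times\{\pm1\}^{5m+5}.$$
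There are at most $2^{9m}$ of them, and we add duplicates to reach $K$.

We describe gains in $[-3,1]$, and the losses are $(1-\text{gain})/4$. All experts start alive, and a dead expert gains $-3$ in every round. The $\sigma_t$ are independent fair signs, and $\operatorname{sign}(0)=1$. In phase $i$, an expert has position $X=x$ if $j=i$, and $X=\epsilon_i$ otherwise. Put $y=1-|X|$. The phase has three steps.

**Step 1.** Play runs $k=1,2,\dots$ of $r^2$ rounds, in which alive experts gain $yz_k\sigma_t$. At the end of run $k$, an expert with $y>0$ dies if $z_k$ differs from the sign of the sum of the $\sigma_t$ in that run. Let $A$ be the sum of the absolute values of these run sums, including the current run.

The step *succeeds*, and ends the current run, as soon as $A=mr$. It *fails* if run $k$ ends with $A<r(k/5-1)$. One of these happens by the end of run $5m+5$.

**Step 2.** After a failure, set $S=0$. After a success, alive experts gain $X\sigma_t$ until the sum $S$ of the new signs satisfies $|S|=r\sqrt m$, or until $mr^2$ rounds have passed. In both cases, put $\xi_i=\operatorname{sign}(S)$. The experts with $\xi_iX<0$ die.

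**Step 3.** For $m^2r$ rounds, alive experts gain $-y^2$. Then those with $y>0$ die.

The survivors of a phase have identical histories. They include all experts with $j>i$ and $\epsilon_{i'}=\xi_{i'}$ for $i'\le i$. The $m$ phases last at most $3m^3r^2\le n$ rounds, and we pad the sequence with zero losses.

### C.2 The regret

For the sum $S'$ of a full run, Khintchine's inequality gives $\mathbb E|S'|\ge r/\sqrt2$. Hence
$$\mathbb Ee^{-|S'|/r}\le1-\tfrac1{\sqrt2}+\tfrac12\le e^{-1/5}.$$
Along uninterrupted runs, $e^{k/5-A/r}$ is therefore a supermartingale, and Step 1 fails with probability at most $1/e$. After a success, the Paley–Zygmund inequality gives $|S|\ge r\sqrt m/2$ with probability at least $3/16$.

A final survivor gains $|S|$ in each phase, so its expected total gain is at least $crm^{3/2}$. Given the past, every expert has a nonpositive expected gain in every round, and so does the learner. Some realization thus has regret at least $crm^{3/2}/4$, which has the required order.

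### C.3 The curvature

We compute $V_t$ and $\Delta_t$ in units of gains. Let $N$ be the number of rounds spent so far in Steps 1 and 2 of the current phase. The stopping rules give $N\le6rA+6r^2$ and $|S|\le A/2$.

We claim that in every round there is a reference gain sequence whose squared distance to each alive expert is at most
$$28r\Delta+34r^2,\tag{3}$$
where $\Delta$ is the gap between that expert and the best alive one.

In Step 1, the reference is an expert with $y=1$ and the best signs. It has gained $A$ in the phase and is best. An alive expert has $\Delta\ge(1-y)A$, and its squared distance is at most $(1-y)^2N+4r^2$. This proves (3).

In Step 2, the reference is an expert with $X=0$, which is again best. We have $\Delta=|X|A-XS\ge|X|A/2$, and the squared distance is at most $X^2N$. This proves (3).

After $v$ rounds of Step 3, the gain in the phase is
$$F(y)=|S|+By-vy^2,\qquad B=A-|S|\in[A/2,mr].$$
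The reference is the sequence associated with a maximizer $y_0$ of $F$ on $[0,1]$. Considering the cases $v\ge B/2$ and $v<B/2$ shows that
$$F(y_0)-F(y)\ge\max(v,B/2)(y-y_0)^2.$$
The best grid value of $F$ is at least $F(y_0)-v/m^2\ge F(y_0)-r$. Therefore $\max(v,A/4)(y-y_0)^2\le\Delta+r$. The squared distance is at most $(N+4v)(y-y_0)^2$, and (3) follows. At the end of Step 3 we have $v\ge mB$, so $y=0$ is best.

In all three steps a best expert survives, so there is always a surviving overall leader $u_t$. By (3), experts alive in round $t$ satisfy
$$V_t(\theta,\theta')\le56r\big(\Delta_t(\theta)+\Delta_t(\theta')\big)+136r^2.$$

Now let $\theta$ be last alive in round $s<t$. Gains of alive experts lie in $[-1,1]$, so $\Delta_t(\theta)\ge\Delta_s(\theta)+2(t-s)$ and $\Delta_s(u_t)\le2(t-s)$. Hence
$$V_t(\theta,u_t)\le V_s(\theta,u_t)+16(t-s)\le64r\Delta_t(\theta)+136r^2.$$
The last bound also holds for alive $\theta$. Passing to pairs and then to losses gives $\mathrm{AC}(32r,1)$ at all times. Thus $\bar\gamma\ge\gamma$ on every realization. ∎

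## Appendix D. Proof of Theorem 3

Here $L_t^*$, $u_t$, $\Delta_t$ and the condition AC refer to the net. Note that $L_t\ge L_t^*-1$ on all of $\Theta$.

We start from $\rho=C_0\Lambda^5$, where $C_0$ is a large absolute constant. Whenever $\mathrm{AC}(\rho,1)$ fails, we double $\rho$ and restart. As in B.4, it suffices to bound by $C\rho\Lambda$ the regret increment over an interval on which $\mathrm{AC}(\rho,1)$ holds.

We cut this interval into epochs. In each epoch we run a fresh copy of Algorithm 1, with increment $R_1$, and a fresh copy of a second learner, with increment $R_2$. An epoch that starts after $\tau$ ends at the first $t$ with $R_1(\tau,t)<1-a\Lambda$. Thus $R_1(\tau,t)\ge-a\Lambda$ for every $t$ in the epoch, and Proposition 1 gives
$$\Delta_s(u_t)\le r:=276a\Lambda\qquad(\tau\le s\le t).\tag{4}$$

### D.1 The losses are nearly affine

Define the decreasing convex sets
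$$A_t=\{\theta\in\Theta:L_s(\theta)\le L_s^*+r+1\text{ for all }s\in[\tau,t]\}.$$
By (4), $A_t$ contains $u_t+(\Theta-u_t)/n$. Hence $\operatorname{vol}A_t\ge n^{-d}\operatorname{vol}\Theta$.

Let $\beta=1/(4d+1)$. Call a point *deep* in $A_t$ if it belongs to $\beta\theta+(1-\beta)A_t$ for every $\theta\in A_t$.

Grünbaum's theorem [20] states that a half-space whose boundary contains the centroid of a convex body holds at most a fraction $1-1/e$ of its volume. Suppose that the centroid of $A_\sigma$ is not deep in $A_t$, where $t\ge\sigma$. Then some convex set $\beta\theta+(1-\beta)A_t\subset A_\sigma$ misses this centroid. Consequently,
$$\operatorname{vol}A_t\le e^{1/4}(1-1/e)\operatorname{vol}A_\sigma\le0.82\operatorname{vol}A_\sigma.$$
Taking $t=\sigma$ shows that the centroid of $A_t$ is deep in $A_t$.

Let $c_t=c_{t-1}$ if this point is deep in $A_t$. Otherwise, and in the first round of the epoch, let $c_t$ be the centroid of $A_t$. The volume bounds show that the epoch splits into at most $6\Lambda$ intervals on which $c_t$ is constant. Take a subgradient $g_t$ of $\ell_t$ at $c_t$ and write
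$$\ell_t=h_t+e_t,\qquad h_t(\theta)=\ell_t(c_t)+g_t^\top(\theta-c_t),\qquad 0\le e_t\le2.$$

Fix $T$ in the epoch. Consider one of these intervals, truncated at $T$, with last round $t$. Since $u_T\in A_t$, we can write $c_t=\beta u_T+(1-\beta)\theta'$ with $\theta'\in A_t$. The numbers
$$\delta_s=\beta\ell_s(u_T)+(1-\beta)\ell_s(\theta')-\ell_s(c_t),\qquad 1\le s\le t,$$
are nonnegative and sum to at most $r+2$. For $s$ in the interval, $\delta_s=\beta e_s(u_T)+(1-\beta)e_s(\theta')\ge\beta e_s(u_T)$. Summing over the intervals gives
$$\sum_{\tau<s\le T}e_s(u_T)^2\le12\Lambda(4d+1)(r+2)\le C\rho\Lambda^{7/2}\le\rho^2/\Lambda,\tag{5}$$
where the last inequality holds by the choice of $C_0$.

### D.2 The second learner

Let $\kappa=\rho/\Lambda\ge4$ and $F_t=L_t+\kappa^{-1}\sum_{\tau<s\le t}e_s^2$. For a positive definite matrix $M$, write $\|x\|_M^2=x^\top Mx$ and define
$$\Phi_t(M)=\min_{v\in\mathbb R^d}\ \kappa\log\sum_{\theta\in\text{net}}\exp\Big\{\frac1\kappa\Big(\frac{\|\theta-v\|_M^2}{3\rho}-F_t(\theta)\Big)\Big\}.$$
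This is a smoothed inf-sup regularization in the style of [21]. In round $t$, the learner takes the minimizer $v$ in $\Phi_{t-1}(M)$ and plays the distribution $p_t$ proportional to the summands. The first-order condition says that $v$ is the mean of $p_t$.

Evaluate $\Phi_t(M)$ at $v-\frac{3\rho}2M^{-1}g_t$. The expression in round brackets changes by
$$\tfrac{3\rho}4\|g_t\|_{M^{-1}}^2-h_t(v)-e_t(\theta)-e_t(\theta)^2/\kappa.$$
Using $e^{-y-y^2}\le1-y$ and $h_t(v)=\langle p_t,h_t\rangle$, we obtain
$$\langle p_t,\ell_t\rangle\le\Phi_{t-1}(M)-\Phi_t(M)+\tfrac{3\rho}4\|g_t\|^2_{M^{-1}}.\tag{6}$$

Suppose that $M\preccurlyeq M_t:=I_d+\sum_{\tau<s\le t}g_sg_s^\top$. We have
$$g_s^\top(\theta-u_t)=\ell_s(\theta)-\ell_s(u_t)-e_s(\theta)+e_s(u_t).$$
Together with $\mathrm{AC}(\rho,1)$ and (5), this gives
$$\frac{\|\theta-u_t\|_M^2}{3\rho}\le\Delta_t(\theta)+\frac1\kappa\sum_{\tau<s\le t}e_s(\theta)^2+3\rho.$$
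This also holds at $t=\tau$, because $D=1$. Choosing $v=u_t$ bounds $\Phi_t(M)$ from above. Keeping only the summand $\theta=u_t$ and using (5) bounds it from below. The result is
$$-L_t^*-\rho\le\Phi_t(M)\le-L_t^*+4\rho.\tag{7}$$

The matrix is updated lazily, as in [22]. We start with $M=I_d$, and reset $M$ to $M_t$ when the sum of the $\|g_s\|^2_{M^{-1}}$ since the last reset reaches $1$. This sum never exceeds $2$. By (6) and (7), each stretch with constant $M$ has a regret increment of at most $7\rho$.

Each reset at least doubles $\det M$, which is at most $(1+n)^d$. There are thus at most $1+d\log_2(1+n)\le2\Lambda$ stretches, and $R_2\le14\rho\Lambda$ throughout the epoch.

### D.3 Combination

We mix the two learners, giving weight $\Lambda^{-1/2}$ to Algorithm 1. The increment of the mixture over an epoch is at most
$$\Lambda^{-1/2}R_1+14\rho\Lambda.$$
For a completed epoch, this is at most $1-2^{16}\rho\Lambda+14\rho\Lambda<0$. For the last epoch, it is at most $C\rho\Lambda$ by Proposition 1. Summing over the values of $\rho$ gives $Regret_n\le C\Lambda(1/\bar\gamma+\Lambda^5)$. ∎

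## Appendix E. Proof of Theorem 4

### E.1 Upper bound

In the convex setting, rounding the predictions of the informed learner shows that passing to the net raises $\mathrm{Opt}$ by at most $1$. We may therefore work in the finite setting. Put $\Omega=1+\mathrm{Opt}$. By Theorem 1, it suffices to prove $\rho_\Lambda\le14400\,\Omega$.

Fix $t,\theta,\theta'$, and write $V=V_t(\theta,\theta')$ and $\Delta=\Delta_t(\theta)+\Delta_t(\theta')$. We may assume $V\ge64\Lambda$, since the condition is immediate otherwise.

*A random adversary.* Give each $s\le t$ an independent uniform mark $U_s\in[0,1]$. Let $S_q=\{s:U_s\le q\}$, write $L_S=\sum_{s\in S}\ell_s$, and define
$$\psi(q)=q^{-1}\,\mathbb E\min L_{S_q}.$$
For $q\le q'$, we have $\mathbb E[L_{S_q}\mid S_{q'}]=(q/q')L_{S_{q'}}$. By Jensen's inequality, $\psi$ is nondecreasing.

Set $\alpha=(576\Lambda+\Delta/\Omega)^{-1}$. The adversary presents the indices of $S=S_{\alpha/2}$ in increasing order of their marks. Let $p^x$ be the learner's prediction after the indices with marks below $x$. Its law given $U_s=x$ is the same as its law given $U_s>x$. The learner's expected loss is therefore
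$$\int_0^{\alpha/2}\frac1{1-x}\,\mathbb E\sum_{s:U_s>x}\langle p^x,\ell_s\rangle\,dx\ge\int_0^{\alpha/2}\psi(1-x)\,dx\ge\frac\alpha2\,\psi(1/2).$$
Let $H=S_{1/2}$, and let $\hat u$ minimize $L_H$. Given $H$, the set $S$ keeps each index of $H$ independently with probability $\alpha$. The right side above thus equals $\mathbb EL_S(\hat u)$, and
$$\mathrm{Opt}\ge\mathbb E\big[L_S(\hat u)-\min L_S\big].\tag{8}$$

*A typical half.* For $\vartheta\in\{\theta,\theta'\}$ and $u\in\Theta$, let $f=(\ell_s(\vartheta)-\ell_s(u))_{s\le t}$. If $\|f\|^2\ge16\Lambda$, then Hoeffding's inequality shows that each of
$$\sum_{s\in H}f_s\le\frac12\sum_{s\le t}f_s+\sqrt\Lambda\,\|f\|,\qquad\sum_{s\in H}f_s^2\ge\frac{\|f\|^2}4$$
fails with probability at most $e^{-2\Lambda}$. Since $4Ke^{-2\Lambda}\le1/2$, all these inequalities hold together with probability at least $1/2$.

Condition on such an $H$ and take $u=\hat u$. By the triangle inequality, one choice of $\vartheta$ has $\|f\|\ge\sqrt V/2$. Also $\sum_{s\le t}f_s\le\Delta$. The conditional mean $\mu$ and standard deviation $\varsigma$ of $Y=\sum_{s\in S}f_s$ therefore satisfy
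$$0\le\mu\le\frac{\alpha\Delta}2+\frac{\sqrt\alpha\,\|f\|}{24},\qquad\varsigma\ge\frac{\sqrt\alpha\,\|f\|}3.$$
The fourth central moment of $Y$ is at most $3\varsigma^4+\varsigma^2$. Hölder's inequality then gives $\mathbb E[\,|Y-\mu|\mid H]\ge(\varsigma-1)/2$. It follows that
$$\mathbb E[(-Y)_+\mid H]\ge\frac{\varsigma-1}4-\mu\ge\frac{\sqrt{\alpha V}}{48}-\frac14-\frac{\alpha\Delta}2.$$

*Conclusion.* The integrand in (8) is always nonnegative, and it is at least $(-Y)_+$ for these $H$. Since $\alpha\Delta\le\Omega$, we get
$$\sqrt{\alpha V}\le96\,\mathrm{Opt}+12+24\alpha\Delta\le120\,\Omega.$$
Hence $V\le14400(\Omega\Delta+576\,\Omega^2\Lambda)$, which implies $\mathrm{AC}(14400\,\Omega,\Lambda)$. ∎

### E.2 Lower bound

*Construction.* Let $m$ be large and $n=m^2$. There are $m$ phases of $m$ rounds, with independent fair signs $\sigma_t$. Let $\xi_j$ be the sign of their sum in phase $j$, with $\operatorname{sign}(0)=1$.

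An asset $\epsilon\in\{\pm1\}^m$ is alive in phase $j$ if $\epsilon_i=\xi_i$ for all $i<j$. In that phase, its return is $x_t(\epsilon)=1+\sigma_t\epsilon_j/4$ if it is alive, and $1/2$ otherwise. For a probability vector $\mu$ on the assets, called a portfolio, let
$$f_t(\mu)=-\log\langle\mu,x_t\rangle.$$

Let $\epsilon^{(j)}$ be $\epsilon$ with coordinate $j$ flipped. Let $\mathcal M$ consist of the portfolios whose weights are multiples of $m^{-3}$ and whose support lies in some set $\{\epsilon,\epsilon^{(1)},\dots,\epsilon^{(m)}\}$. The experts are $\lceil e^{2m}\rceil$ copies of each $\mu\in\mathcal M$. Thus $m\le\Lambda\le Cm\log m$.

In phase $j$, let $\alpha_\pm$ be the mass that $\mu$ puts on alive assets with $\epsilon_j=\pm1$. Each copy of $\mu$ loses $f_t(\mu)$ plus an independent surcharge. The surcharge is $1$ with probability $\beta_t=\frac12\min(\alpha_+,\alpha_-)$, and $0$ otherwise. All losses lie in a fixed interval of length less than $2$, so a shift and a division by $2$ bring them into $[0,1]$.

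*Every learner has large regret.* Let $\delta=1-\alpha_+-\alpha_-$. The product of the two possible values of $\langle\mu,x_t\rangle$ is
$$(1-\delta/2)^2-\frac{(1-\delta)^2}{16}+\frac{\alpha_+\alpha_-}4\le\frac{15}{16}+\frac{\alpha_+\alpha_-}4.$$
Put $c_0=-\frac12\log\frac{15}{16}$. Given the past, each expert has expected loss at least $c_0-\frac2{15}\alpha_+\alpha_-+\beta_t\ge c_0$, and so does the learner.

The asset $\xi$ has $f_t(\xi)=c_0-\frac12\log(\frac53)\,\sigma_t\xi_j$ in phase $j$. In expectation, the learner's total loss thus exceeds $\sum_tf_t(\xi)$ by at least $cm^{3/2}$.

A mass of at least $\min(\alpha_+,\alpha_-)$ dies after each phase, so $\sum_t\beta_t\le m/2$. Given the signs, each copy therefore avoids all surcharges with probability at least $e^{-m}$. With probability at least $1-|\mathcal M|\exp(-e^m)\ge1-1/n$, every portfolio has such a clean copy. The opposite event contributes at most $2$ to the expectation above. Hence there is a realization in which all portfolios have clean copies and the regret is at least $cm^{3/2}-2$.

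*The informed learner has small regret.* Fix this realization and any sequence of at most $n$ of its losses, with repetitions allowed. Every asset has the same returns as one of $\xi,\xi^{(1)},\dots,\xi^{(m)}$. It is therefore enough to compete with the best portfolio on these $m+1$ assets. Among the best portfolios, choose one with the largest weight on $\xi$.

Let $w_j$ be the number of rounds of the sequence that come from phase $j$, and let $w_{>j}=\sum_{i>j}w_i$. Moving mass from $\xi^{(j)}$ to $\xi$ decreases the total loss at a rate of at least $w_{>j}/5-w_j$. If the chosen portfolio puts mass on $\xi^{(j)}$, we must therefore have $w_j\ge w_{>j}/5$. We must also have $w_j\ge1$, since otherwise the move would leave the loss unchanged. So
$$w_j+w_{>j}\ge\max\big(1,\tfrac65w_{>j}\big),$$
which can hold for only $O(\log m)$ indices $j$.

Round the weights down to multiples of $m^{-3}$ and put the remainder on $\xi$. This changes each loss by $O(m^{-2})$, and the total by $O(1)$. There are $m^{O(\log m)}$ rounded portfolios on these assets with support of size $O(\log m)$. Their wealth-weighted average [23] has regret at most the logarithm of their number, which is $O(\log^2m)$.

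The informed learner rounds this average in the same way and plays a clean copy of the result. Thus $\mathrm{Opt}\le C\log^2m$, and (ii) follows from $m\le\Lambda\le Cm\log m$. Since repetitions were allowed, (ii) also holds with $\mathrm{Opt}$ replaced by the minimax regret of the class $\{\ell_1,\dots,\ell_n\}$. ∎
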